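\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for Contextual Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural network can be made to output directed acyclic graphs (DAGs) by ending it with a layer that minimizes a log determinant penalty. \citet{Thompson2024} introduced such a layer together with a convergence theorem for its gradient descent solver. This paper proves that theorem in under a page and without auxiliary lemmas. The proof rests on one observation: the matrix inverse appearing in the gradient is doubly substochastic. It also replaces a constant that grows with the number of nodes by the number six. The published statement contains a factor-of-two error that makes it false for large path coefficients. We prove the corrected statement, which agrees with the published one for the coefficients used in practice, and show that no smaller correction factor suffices.
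\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

Directed acyclic graphs (DAGs) describe how variables depend on one another, and learning them from data is a long-standing problem. Since the work of \citet{Zheng2018}, a popular strategy has been to express acyclicity as the vanishing of a smooth function and then apply gradient methods. \citet{Bello2022} supplied a log determinant function for this purpose. \citet{Thompson2024} used it to build contextual DAGs, in which a neural network predicts a separate graph for each individual.

The last layer of that network removes cycles from a dense $p\times p$ matrix $\tilde{W}$ by gradient descent. Theorem~1 of \citet{Thompson2024} asserts that the resulting objective values decrease by a specified amount and converge. Its proof, the only one we know, passes through three lemmas. The first estimates a Lipschitz constant by comparing matrix inverses at two points, using a singular value bound of \citet{Varah1975}. The second bounds the iterates from above and from below. The third is a general descent inequality, which then feeds into a majorization argument.

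We show that one elementary fact is enough. When $W$ lies entrywise between $0$ and $\tilde{W}$, the inverse appearing in the gradient is doubly substochastic: its entries are non-negative, and each row and column sums to at most one. This fact follows from a geometric series. It turns each coordinate of a gradient step into a weighted average, which keeps the iterates between $0$ and $\tilde{W}$. It also bounds the second derivative along the step, and Taylor's formula in one variable finishes the proof.

Our contributions are as follows:
\begin{enumerate}
\item We give a short proof of the convergence theorem that uses only calculus and matrix multiplication.
\item We obtain from the same proof a step size that is independent of $p$ and remains valid under warm starts.
\item We give a counterexample to the theorem as printed and show that correcting one factor of two is both sufficient and necessary.
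\end{enumerate}

Like the original, our guarantee concerns objective values and makes no claim of global optimality. The formula of \citet{Thompson2024} for differentiating through the layer is a separate result, which we do not revisit.

\section{LOG DET PROJECTION}
\label{sec:projection}

\subsection{Inner Problem}

Write $\circ$ for the entrywise product, $\rho$ for the spectral radius, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum. On the open set $\mathbb{W}^s:=\{W\in\mathbb{R}^{p\times p}:\rho(W\circ W)<s\}$, the layer minimizes the smooth function
\begin{equation*}
f(W):=\frac{\mu}{2}\|\tilde{W}-W\|_F^2+h_s(W),\qquad h_s(W):=-\log\det(sI-W\circ W)+p\log s,
\end{equation*}
for a decreasing sequence of path coefficients $\mu$. The gradient is
\begin{equation*}
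\nabla f(W)=\mu(W-\tilde{W})+2R(W)^\top\circ W,\qquad R(W):=(sI-W\circ W)^{-1},
\end{equation*}
and gradient descent with step size $1/\bar{c}$ is the iteration
\begin{equation}
\label{eq:update}
W^{(k+1)}=W^{(k)}-\frac{1}{\bar{c}}\nabla f(W^{(k)}).
\end{equation}

\subsection{Published Guarantee}

\citet[Theorem~1]{Thompson2024} assume
\begin{equation}
\label{eq:conditions}
\omega:=\max_{i,j}|\tilde{\mathsf{w}}_{ij}|\leq1,\qquad s\geq1+\max(\|\tilde{W}\|_1,\|\tilde{W}\|_\infty),\qquad\mu>0,
\end{equation}
and take $c$ equal to
\begin{equation*}
c_0:=\max\bigl(\mu/2,\;2\sqrt{p}+4p\|\tilde{W}\|_F\bigr).
\end{equation*}
For $W^{(0)}=0$ and every $\bar{c}\geq c$, they claim that the values $f(W^{(k)})$ are non-increasing, converge, and obey
\begin{equation}
\label{eq:descent}
f(W^{(k)})-f(W^{(k+1)})\geq\frac{\bar{c}-c}{2}\|W^{(k+1)}-W^{(k)}\|_F^2.
\end{equation}

This claim cannot be proved exactly as printed. Take
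\begin{equation*}
p=2,\qquad\tilde{W}=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad s=2,\qquad\mu=18.
\end{equation*}
Then \eqref{eq:conditions} holds and $c_0=\max(9,6\sqrt{2})=9$. With $\bar{c}=9$, the first iterate is $2\tilde{W}$, and the objective rises from $9/2$ to $9/2+\log(4/3)$. The cause is that the published proof differentiates the quadratic term as $(\mu/2)(W-\tilde{W})$ instead of $\mu(W-\tilde{W})$. The term $\mu/2$ in $c_0$ should therefore read $\mu$.

\section{CONVERGENCE ANALYSIS}
\label{sec:convergence}

\subsection{Descent Guarantee}

Consider the box of matrices that lie entrywise between $0$ and $\tilde{W}$:
\begin{equation*}
\mathcal{B}:=\{T\circ\tilde{W}:T\in[0,1]^{p\times p}\}.
\end{equation*}
Theorem~\ref{thm:converge} gives the guarantee from any starting point in this box, including zero. Appendix~\ref{app:converge} contains the complete proof.

\begin{theorem}
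\label{thm:converge}
Assume \eqref{eq:conditions}. Let $W^{(0)}\in\mathcal{B}$, $c\geq2+4\omega^2$, and $\bar{c}\geq\max(c,\mu)$. Then the iterates \eqref{eq:update} remain in $\mathcal{B}\subset\mathbb{W}^s$, and the values $f(W^{(k)})$ are non-increasing, converge, and obey \eqref{eq:descent}.
\end{theorem}

Since $\omega^2\leq\omega\leq\|\tilde{W}\|_F$, we have $2+4\omega^2\leq2\sqrt{p}+4p\|\tilde{W}\|_F$. Theorem~\ref{thm:converge} thus contains the published result in each of the following forms:
\begin{enumerate}
\item With $\mu/2$ corrected to $\mu$ in the constant, it holds for every $\mu>0$ and every $\bar{c}\geq c$.
\item With the printed constant $c=c_0$, it holds for every $\bar{c}\geq c_0$ such that $\bar{c}\geq\mu$. The last condition is automatic when $\mu\leq2\sqrt{p}+4p\|\tilde{W}\|_F$. This range includes all the values $\mu\leq1$ used by \citet{Thompson2024}.
\item With the printed constant and the quadratic term $(\mu/4)\|\tilde{W}-W\|_F^2$, whose gradient is the one in the published proof, it holds for every $\mu>0$ and every $\bar{c}\geq c_0$. To see this, apply Theorem~\ref{thm:converge} with path coefficient $\mu/2$ and $c=c_0$.
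\end{enumerate}

\subsection{Step Size}

The printed hypotheses allow any ratio $\mu/\bar{c}$ in $(0,2]$, and Theorem~\ref{thm:converge} covers the ratios in $(0,1]$. Proposition~\ref{prop:sharp}, proved in Appendix~\ref{app:sharp}, shows that the printed claim fails at each remaining ratio.

\begin{proposition}
\label{prop:sharp}
Let $a\in(1,2]$. There exist $p$, $\tilde{W}$, $s$, and $\mu$ satisfying \eqref{eq:conditions} such that $c_0=\mu/a$ and the iteration \eqref{eq:update} with $W^{(0)}=0$ and $\bar{c}=c_0$ has $W^{(1)}\in\mathbb{W}^s$ and $f(W^{(1)})>f(W^{(0)})$.
\end{proposition}

Hence $\bar{c}\geq\mu$ cannot be relaxed to $\bar{c}\geq\gamma\mu$ for any $\gamma<1$. The dependence on $p$, in contrast, is unnecessary. \citet{Thompson2024} left open whether their small step size and large $s$ come from their method of proof. For the step size, the answer is yes: Theorem~\ref{thm:converge} always permits $c=6$, so the step size $1/6$ works for every $p$ when $\mu\leq6$. We keep their condition on $s$, and their practical choice $s=1$ is not covered.

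The box $\mathcal{B}$ does not depend on $\mu$. Theorem~\ref{thm:converge} therefore also applies to the later stages of the path, where gradient descent starts from the last iterate of the preceding stage.

\section{RELATED WORK}
\label{sec:related}

Our starting point is Appendix~B of \citet{Thompson2024}. The idea of confining the iterates between $0$ and $\tilde{W}$ is theirs (Lemma~3), and we shorten its proof to one formula. The main departure is that we never compare gradients at two points. This removes their longest step (Lemma~2), along with the singular value bound and the norm conversions that introduce $p$. We also use the fact that \eqref{eq:descent} needs the curvature to be at most $\bar{c}+c$, whereas their argument asks for it to be at most $c$. The extra room matters, since their Lemma~2 takes the Lipschitz constant of a sum to be the maximum of the two constants, which is not valid in general.

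The individual tools are known. \citet{Bello2022} noted that $R(W)$ is non-negative and computed the Hessian of $h_s$ (their Lemma~3). We rederive the one directional derivative that we need. Bounding a bilinear form by row and column sums is the test of \citet{Schur1911}, and the closing Taylor step is the textbook analysis of gradient descent \citep[see, e.g.,][\S 1.2.3]{Nesterov2004}. What we add is the observation that double substochasticity controls both the iterates and the curvature.

Gradient methods have also been analyzed for other DAG objectives. \citet{Deng2023} bound a Hessian on a bounded region in their study of the two-node problem. \citet{Rey2026} prove local convergence of projected gradient descent for a log determinant formulation with non-negative weights. \citet{Zilberstein2026} maintain feasibility through an adaptive step size and a projection, and obtain local convergence under a contraction assumption. These results concern different objectives or iterations from \eqref{eq:update}.

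\section{SUMMARY}
\label{sec:summary}

The convergence theorem for contextual DAGs follows from a geometric series, a weighted average, and one second derivative. After a necessary correction by a factor of two, the theorem holds for all path coefficients, from any start between $0$ and $\tilde{W}$, and with a step size that does not shrink as the graph grows.

\appendix

\section{PROOF OF THEOREM~\ref{thm:converge}}
\label{app:converge}

\begin{proof}
Let $W=T\circ\tilde{W}\in\mathcal{B}$. Since $\mathsf{w}_{ij}^2\leq|\tilde{\mathsf{w}}_{ij}|$, the non-negative matrix $W\circ W$ has row and column sums at most $s-1$. Hence $W\in\mathbb{W}^s$, and
\begin{equation*}
R(W)=(\mathsf{r}_{ij})=\sum_{m\geq0}\frac{(W\circ W)^m}{s^{m+1}}
\end{equation*}
is non-negative with row and column sums at most $\sum_{m\geq0}(s-1)^m/s^{m+1}=1$.

A gradient step from $W$ replaces each $\mathsf{t}_{ij}$ by
\begin{equation*}
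\mathsf{t}_{ij}\left(1-\frac{2\mathsf{r}_{ji}}{\bar{c}}\right)+(1-\mathsf{t}_{ij})\,\frac{\mu}{\bar{c}}.
\end{equation*}
As $\bar{c}\geq\max(2,\mu)$, this is a weighted average of two numbers in $[0,1]$. All iterates therefore lie in $\mathcal{B}$.

Fix $k$ and put $D=W^{(k+1)}-W^{(k)}$. For $u\in[0,1]$, the point $W=W^{(k)}+uD$ lies in the convex set $\mathcal{B}$. Write $\phi(u)=f(W)$, $R=R(W)$, and $E=W\circ D$. Differentiation in $u$ gives $\phi'=\mu\langle W-\tilde{W},D\rangle+2\tr(RE)$, $E'=D\circ D$, and $R'=2RER$, so
\begin{equation*}
\phi''=\mu\|D\|_F^2+2\tr\bigl(R(D\circ D)\bigr)+4\tr(RERE).
\end{equation*}
The first trace is $\sum_{i,j}\mathsf{r}_{ji}\mathsf{d}_{ij}^2\leq\|D\|_F^2$. For the second, the inequality $xy\leq(x^2+y^2)/2$ and the row and column sums of $R$ give
\begin{equation*}
\tr(RERE)=\sum_{i,j,l,q}\mathsf{r}_{ij}\mathsf{e}_{jl}\mathsf{r}_{lq}\mathsf{e}_{qi}\leq\sum_{i,j,l,q}\mathsf{r}_{ij}\mathsf{r}_{lq}\,\frac{\mathsf{e}_{jl}^2+\mathsf{e}_{qi}^2}{2}\leq\|E\|_F^2\leq\omega^2\|D\|_F^2.
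\end{equation*}
Thus $\phi''\leq(\mu+2+4\omega^2)\|D\|_F^2\leq(\bar{c}+c)\|D\|_F^2$ on $[0,1]$. Since $\phi'(0)=\langle\nabla f(W^{(k)}),D\rangle=-\bar{c}\|D\|_F^2$, Taylor's formula yields
\begin{equation*}
\phi(0)-\phi(1)\geq\bar{c}\|D\|_F^2-\frac{\bar{c}+c}{2}\|D\|_F^2=\frac{\bar{c}-c}{2}\|D\|_F^2,
\end{equation*}
which is \eqref{eq:descent}. The values $f(W^{(k)})$ are therefore non-increasing, and they converge because $f$ is bounded on the compact set $\mathcal{B}$.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Since $a>1$, we can choose $p\geq2$ with $a^2(p-1)\geq p$. Let $\tilde{W}$ have zeros on the diagonal and ones elsewhere. Set $\bar{c}=2\sqrt{p}+4p\|\tilde{W}\|_F$ and $\mu=a\bar{c}$. Then $c_0=\bar{c}$ because $a\leq2$, and \eqref{eq:conditions} holds for every $s>a^2(p-1)$.

The first iterate is $W^{(1)}=a\tilde{W}$. Its entrywise square $a^2\tilde{W}$ has the eigenvalue $a^2(p-1)$ once and the eigenvalue $-a^2$ with multiplicity $p-1$. Hence $W^{(1)}\in\mathbb{W}^s$ and
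\begin{equation*}
f(W^{(1)})\geq h_s(W^{(1)})=-\log\left(1-\frac{a^2(p-1)}{s}\right)-(p-1)\log\left(1+\frac{a^2}{s}\right).
\end{equation*}
The right-hand side tends to infinity as $s$ decreases to $a^2(p-1)$, while $f(0)=\mu p(p-1)/2$ does not depend on $s$. Any $s$ sufficiently close to $a^2(p-1)$ from above gives $f(W^{(1)})>f(0)$.
\end{proof}

\end{document}
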